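# A short proof and a correction of the $\mathcal D$-gap error bound for history-dependent variational inequalities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Chen and Tam (2023) stated a pointwise $\mathcal D$-gap error bound for strongly monotone, Lipschitz, history-dependent variational inequalities on a bounded set, assuming that a constant $\mathbf c_0$ built from the data is positive. We give a short proof that only compares values of the regularized objective on one sublevel set. It uses no minimizer, optimality condition, convexity or inner product. Under the same hypotheses we obtain their bound, with the same constants, on time intervals of length $T\le1$. A two-dimensional example shows that the published statement is false for large $T$. We prove two corrected forms for arbitrary $T$: in one the memory constant is multiplied by $T$, and in the other the published bound is multiplied by a constant independent of $T$.

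**Mathematics Subject Classification (2020).** 47J20, 49J40, 49K40

**Keywords.** $\mathcal D$-gap function, error bound, history-dependent operator, sublevel set

## 1. Introduction

The $\mathcal D$-gap function of Peng [11] is the difference of two of Fukushima's regularized gap functions [5]. For strongly monotone Lipschitz variational inequalities, its square root bounds the distance to the solution up to a constant; see Yamashita-Taji-Fukushima [15]. The classical proof has two steps. The $\mathcal D$-gap function controls the distance from a point to the minimizer of a regularized subproblem. The optimality condition of that subproblem then turns this residual into an error bound, as in Pang [10]. Extensions and recent accounts can be found in [1, 2, 6, 7, 8].

History-dependent operators describe memory effects, notably in contact mechanics [9, 12]. For inequalities containing them, Cen-Nguyen-Zeng [3] obtained error bounds in terms of regularized gap functions. Chen-Tam [4, Theorem 3.11] treated the $\mathcal D$-gap function, and Tam-Chen [14] considered variational-hemivariational inequalities. Both of the last two papers rely on the optimality condition of the subproblem. In [4], one constructs the minimizer, applies subdifferential calculus, tests the resulting inequality at the solution and concludes with Gronwall's inequality. The optimality condition used there pairs two vectors of the underlying space, so it tacitly requires an inner product.

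Our first purpose is to remove the minimizer and its optimality condition from the proof. We consider instead the set of points at which the regularized objective is no larger than at the solution. The $\mathcal D$-gap function controls the distance to this set, and the inequality defining the set controls the error. The remaining ingredients are taken from earlier work: the comparison of two regularization parameters comes from [11, 15], and the treatment of memory by Young's and Gronwall's inequalities from [3, 4].

Our second purpose is to correct the statement. In [4, (3.22)], the Cauchy-Schwarz inequality $(\int_0^s e)^2\le s\int_0^s e^2$ is applied without the factor $s$. This is harmless for $s\le1$, but **[4, Theorem 3.11] is false as printed for large $T$** (Example 3.4), so it cannot be proved in that form. Under its hypotheses we prove the printed bound for $s\le 1$, and the bound with the missing factor restored for every $T$ (Theorem 3.3). We also prove the printed bound for every $T$ up to a multiplicative constant independent of $T$ (Theorem 3.5).

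Section 2 contains the problem and the hypotheses. In Section 3, Lemmas 3.1 and 3.2 and Theorem 3.3 make up the whole proof of the main estimate. The rest of that section concerns long time intervals and the regularized gap function.

## 2. Preliminaries and formulations

Let $E\ne\{0\}$, $W$, $X$, $Z$ be separable real Banach spaces. The norm of $E$ is $\|\cdot\|$, and $\langle\cdot,\cdot\rangle$ is the pairing of $E^*$ with $E$. Let $\mathbb T=[0,T]$, and let $L^2(\mathbb T;P)$ consist of the elements of $L^2(\mathbb T;E)$ with values in $P\subset E$ almost everywhere. The data are
$$A:\mathbb T\times W\times E\to E^*,\qquad f:\mathbb T\times Z\to E^*,\qquad \Psi:\mathbb T\times X\times E\times E\to\mathbb R,$$
and operators $\mathcal H_1,\mathcal H_2,\mathcal H_3$ from $L^2(\mathbb T;E)$ into $L^2(\mathbb T;W)$, $L^2(\mathbb T;X)$, $L^2(\mathbb T;Z)$, respectively. Put
$$\begin{aligned}
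F_z(s)&=A(s,(\mathcal H_1z)(s),z(s))-f(s,(\mathcal H_3z)(s)),\\
\psi_z(s,v)&=\Psi(s,(\mathcal H_2z)(s),z(s),v),\\
\Phi_z(s,v)&=\langle F_z(s),v-z(s)\rangle+\psi_z(s,v)-\psi_z(s,z(s)).
\end{aligned}$$

**Problem 2.1.** Find $z^*\in L^2(\mathbb T;P)$ such that, for a.e. $s\in\mathbb T$,
$$\Phi_{z^*}(s,v)\ge0\quad\text{for all }v\in P.\tag{2.1}$$

The following hypotheses are in force throughout. Unless stated otherwise, the inequalities hold for all values of the variables. The constants $\alpha_\Psi,\beta_\Psi$ are nonnegative and the others are positive.

$\mathfrak a(A)$: The operator $A$ satisfies
$$\|A(s_1,w_1,u_1)-A(s_2,w_2,u_2)\|_{E^*}\le\bar L_A|s_1-s_2|+L_A\|w_1-w_2\|_W+L_A'\|u_1-u_2\|,$$
$$\langle A(s,w,u_1)-A(s,w,u_2),u_1-u_2\rangle\ge m_A\|u_1-u_2\|^2.$$

$\mathfrak a(\mathcal H)$: For $i=1,2,3$, all $z_1,z_2\in L^2(\mathbb T;E)$ and a.e. $s$, in the norm of the relevant space,
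$$\|(\mathcal H_iz_1)(s)-(\mathcal H_iz_2)(s)\|\le c_{\mathcal H_i}\int_0^s\|z_1(t)-z_2(t)\|\,dt.$$

$\mathfrak a(f)$: $f(\cdot,\xi)$ is continuous, and $\|f(s,\xi_1)-f(s,\xi_2)\|_{E^*}\le L_f\|\xi_1-\xi_2\|_Z$.

$\mathfrak a(\Psi)$: (i) Each function $\Psi(s,\zeta,w,\cdot)$ is Lipschitz.

(ii) For each $v$, the function $(s,\zeta,w)\mapsto\Psi(s,\zeta,w,w)-\Psi(s,\zeta,w,v)$ is lower semicontinuous in the norm topology.

(iii) We have
$$\begin{aligned}&\Psi(s,\zeta_1,w_1,v_2)-\Psi(s,\zeta_1,w_1,v_1)+\Psi(s,\zeta_2,w_2,v_1)-\Psi(s,\zeta_2,w_2,v_2)\\&\qquad\le\big(\alpha_\Psi\|w_1-w_2\|+\beta_\Psi\|\zeta_1-\zeta_2\|_X\big)\|v_1-v_2\|.\end{aligned}$$

$\mathfrak a(P)$: $P$ is nonempty and bounded.

All of these are implied by the hypotheses of [4, Theorem 3.11]. Those hypotheses also include reflexivity, closedness and convexity conditions, under which a unique solution exists [9, Theorem 5]. We do not need that result, since our estimates apply to any solution $z^*$.

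We use Gronwall's inequality in the following form.

**Lemma 2.2.** *Let $y,g\in L^1(0,T')$ and $k\ge0$. Suppose that $y(s)\le g(s)+k\int_0^sy(t)\,dt$ for a.e. $s\in[0,T']$. Then, at every $s$ where this inequality holds,*
$$y(s)\le g(s)+k\int_0^sg(t)\exp\{k(s-t)\}\,dt.$$

*Proof.* The derivative of $\exp\{-ks\}\int_0^sy$ is at most $\exp\{-ks\}g(s)$ almost everywhere. Integrate, and substitute the resulting bound for $\int_0^s y$ into the assumed inequality. □

## 3. Main results

Fix a solution $z^*$, a function $z\in L^2(\mathbb T;P)$, and parameters $\mu>\eta>0$. The regularized objective, the regularized gap function and the $\mathcal D$-gap function are
$$\Theta_\lambda(s,v)=\Phi_z(s,v)+\frac{\|v-z(s)\|^2}{2\lambda},\qquad \Pi_\lambda(s)=-\inf_{v\in P}\Theta_\lambda(s,v),\qquad \mathcal D(s)=\Pi_\mu(s)-\Pi_\eta(s),$$
where $\lambda>0$. The infimum is finite because $\Phi_z(s,\cdot)$ is Lipschitz and $P$ is bounded. With $\delta=\frac1{2\eta}-\frac1{2\mu}$, we have
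$$\Theta_\eta(s,v)=\Theta_\mu(s,v)+\delta\|v-z(s)\|^2.\tag{3.1}$$
In particular $\mathcal D\ge0$. We write
$$R(s)=\sqrt{\frac{\mathcal D(s)}{\delta}}=\sqrt{\frac{2\mu\eta}{\mu-\eta}\mathcal D(s)},\qquad e(s)=\|z(s)-z^*(s)\|,\qquad I(s)=\int_0^se(t)\,dt.$$

Set
$$b=m_A-\alpha_\Psi-\frac1{2\eta},\qquad \ell=L_A'+\alpha_\Psi.$$
In this notation, the constants of [4, (3.14)] are
$$\mathbf c_2=L_Ac_{\mathcal H_1}+\beta_\Psi c_{\mathcal H_2}+L_fc_{\mathcal H_3},\qquad \mathbf c_1=\frac{\ell+\mathbf c_2}2+\frac1{2\eta},\qquad \mathbf c_0=b-\frac{\ell+\mathbf c_2}2.$$

Fix representatives of all the functions involved. We call $s$ *admissible* if $z(s),z^*(s)\in P$ and if (2.1) and the three inequalities of $\mathfrak a(\mathcal H)$ for the pair $z,z^*$ hold at $s$. Almost every $s$ is admissible. If these conditions are assumed at every time, then our estimates hold at every time in their stated ranges.

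**Lemma 3.1.** *The functions $\Pi_\lambda$ and $R$ are measurable, and $R\le\operatorname{diam}P$ almost everywhere.*

*Proof.* The maps $A$ and $f$ are jointly continuous, and the function in $\mathfrak a(\Psi)$(ii) is Borel. Hence $\Theta_\lambda(\cdot,v)$ is measurable for each $v$. Since $\Theta_\lambda(s,\cdot)$ is continuous, its infimum can be taken over a fixed countable dense subset of $P$. This proves measurability. The bound follows by taking infima in (3.1). □

The next lemma is the heart of the proof.

**Lemma 3.2.** *At every admissible time,*
$$b\,e^2\le\ell\,eR+\mathbf c_2I\,(e+R).\tag{3.2}$$

*Proof.* Fix such a time $s$, omit it from the notation, and put $u=z(s)$, $u^*=z^*(s)$. Consider the sublevel set
$$S=\{v\in P:\Theta_\eta(v)\le\Theta_\eta(u^*)\},\qquad \rho=\inf_{v\in S}\|v-u\|.$$
The set $S$ contains $u^*$, and $\Theta_\eta$ has the same infimum on $S$ as on $P$. By (3.1),
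$$-\Pi_\eta=\inf_S\Theta_\eta\ge-\Pi_\mu+\delta\rho^2,\qquad\text{that is,}\qquad\rho\le R.\tag{3.3}$$

Now let $v\in P$ and $r=\|v-u\|$, so that $\|v-u^*\|\le e+r$. Write $F_z-F_{z^*}=p+q$, where
$$p=A(s,(\mathcal H_1z)(s),u)-A(s,(\mathcal H_1z)(s),u^*).$$
The hypotheses on $A$, $f$ and $\mathcal H_i$ give
$$\langle p,v-u^*\rangle=\langle p,u-u^*\rangle+\langle p,v-u\rangle\ge m_Ae^2-L_A'er,\qquad \|q\|_{E^*}\le(L_Ac_{\mathcal H_1}+L_fc_{\mathcal H_3})I.$$
By $\mathfrak a(\Psi)$(iii) and $\mathfrak a(\mathcal H)$,
$$\Delta:=\psi_z(v)-\psi_z(u^*)-\psi_{z^*}(v)+\psi_{z^*}(u^*)\ge-(\alpha_\Psi e+\beta_\Psi c_{\mathcal H_2}I)(e+r).$$
Since $\Phi_{z^*}(v)\ge0$, we obtain
$$\begin{aligned}
\Theta_\eta(v)-\Theta_\eta(u^*)&=\Phi_{z^*}(v)+\langle p+q,v-u^*\rangle+\Delta+\frac{r^2-e^2}{2\eta}\\
&\ge b\,e^2-\ell\,er-\mathbf c_2I\,(e+r).
\end{aligned}\tag{3.4}$$
For $v\in S$ the left side is nonpositive. Taking the infimum over $S$ gives $be^2\le\ell e\rho+\mathbf c_2I(e+\rho)$, and (3.3) yields (3.2). □

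For $\tau>0$, define
$$\mathbf M_\tau(s)=\left[\frac{\mathbf c_1}{\mathbf c_0}\left(R(s)^2+\frac{\tau\mathbf c_2}{\mathbf c_0}\int_0^sR(t)^2\exp\Big\{\frac{\tau\mathbf c_2}{\mathbf c_0}(s-t)\Big\}dt\right)\right]^{1/2}$$
whenever $\mathbf c_0>0$. The function $\mathbf M_1$ is exactly the bound [4, (3.28)].

**Theorem 3.3.** *Assume the hypotheses of Section 2 and $\mathbf c_0>0$. For every $\tau>0$, the function $\mathbf M_\tau$ belongs to $L^\infty_+(0,T)$, and*
$$\|z(s)-z^*(s)\|\le\mathbf M_\tau(s)\quad\text{for every admissible }s\le\tau.$$
*In particular, $\mathbf M_T$ is an error bound on $\mathbb T$ for every $T$, and $\mathbf M_1$ is an error bound on $\mathbb T$ when $T\le1$.*

*Proof.* Lemma 3.1 gives $\mathbf M_\tau\in L^\infty_+(0,T)$. Applying $xy\le(x^2+y^2)/2$ to the three products in (3.2), we get
$$b\,e^2\le\frac{\ell+\mathbf c_2}2(e^2+R^2)+\mathbf c_2I^2.$$
For $s\le\tau$, the Cauchy-Schwarz inequality gives $I(s)^2\le\tau\int_0^se(t)^2dt$. Therefore
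$$\mathbf c_0\,e(s)^2\le\mathbf c_1R(s)^2+\tau\mathbf c_2\int_0^se(t)^2\,dt.$$
Divide by $\mathbf c_0$ and apply Lemma 2.2 on $[0,\min\{\tau,T\}]$. □

This completes the proof of the main estimate. We next show that the restriction $s\le\tau$ cannot be dropped when $\tau=1$.

**Example 3.4.** Let $E=\mathbb R^2$ be Euclidean, $W=X=Z=\mathbb R$, $P=[0,100]^2$ and $\Psi=0$. Put $\varepsilon=10^{-4}$, $s_0=10^4$ and $T=s_0+1$. Writing $z=(x,y)$, define $(\mathcal H_iz)(s)=\int_0^sy(t)\,dt$ for $i=1,2,3$, and
$$A(s,w,(x,y))=\Big(x-\frac y{10}-\frac{\varepsilon w}2,\ \frac x{10}+y\Big),\qquad f(s,\xi)=\Big(\frac{\varepsilon\xi}2,0\Big).$$
The solution is $z^*=0$. We may take
$$m_A=\bar L_A=c_{\mathcal H_i}=1,\quad L_A'=1.005>\sqrt{1.01},\quad L_A=L_f=\varepsilon/2,\quad\alpha_\Psi=\beta_\Psi=0.$$
For $\eta=10^4$ and any $\mu>\eta$, this gives $\mathbf c_2=10^{-4}$, $\mathbf c_1=0.5026$ and $\mathbf c_0=0.4974$. All hypotheses of [4, Theorem 3.11] are satisfied.

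Choose $z=(x,y)$ with
$$y=1\text{ on }[0,s_0),\qquad y=100\text{ on }[s_0,T],\qquad x(s)=\frac{y(s)}{10}+\varepsilon\int_0^sy(t)\,dt.$$
Then $z(s)\in P$ and $F_z=(0,h)$, where $h=x/10+y\ge y$. Hence
$$\Theta_\lambda(v)=h(v_2-y)+\frac{(v_1-x)^2+(v_2-y)^2}{2\lambda}.$$
For $\lambda\ge1$, this is nondecreasing in $v_2\ge0$, so its minimum on $P$ is attained at $(x,0)$. Thus $\Pi_\lambda=hy-y^2/(2\lambda)$ and $R=y$.

At $s_0$ we have $z(s_0)=(11,100)$, so $e(s_0)^2=10121$. On the other hand,
$$\mathbf M_1(s_0)^2=\frac{\mathbf c_1}{\mathbf c_0}\big(10^4+\exp\{1/\mathbf c_0\}-1\big)<1.0105\cdot10007<10113.$$
Both $e$ and $\mathbf M_1$ are right-continuous at $s_0$. The inequality $e\le\mathbf M_1$ therefore fails on an interval of positive length.

Nevertheless, the published bound is off by no more than a constant factor. This also follows from Lemma 3.2. Note that $\ell\ge L_A'\ge m_A>b$, and so
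$$2\mathbf c_0<b.\tag{3.5}$$

**Theorem 3.5.** *Assume the hypotheses of Section 2 and $b>0$, and put $\kappa=\mathbf c_2/b$. For every $T$ and every admissible $s$,*
$$e(s)\le\Big(1+\frac\ell b\Big)\left(R(s)+\kappa\int_0^sR(t)\exp\{\kappa(s-t)\}\,dt\right).\tag{3.6}$$
*If $\mathbf c_0>0$, which implies $b>0$, then $e(s)\le C\,\mathbf M_1(s)$ at every admissible $s$, with $C$ depending only on $b,\ell,\mathbf c_0,\mathbf c_1$.*

*Proof.* By (3.2),
$$\big(be-(b+\ell)R\big)(e+R)=be^2-\ell eR-(b+\ell)R^2\le\mathbf c_2I(e+R).$$
Hence $e\le(1+\ell/b)R+\kappa I$, an inequality that is trivial if $e+R=0$. Lemma 2.2 gives (3.6).

Suppose that $\mathbf c_0>0$. Then $\gamma=\mathbf c_2/\mathbf c_0$ exceeds $2\kappa$ by (3.5). Put
$$J=\gamma\int_0^sR(t)^2\exp\{\gamma(s-t)\}\,dt,\qquad\theta^2=\frac{\kappa^2}{\gamma(\gamma-2\kappa)}=\frac{\mathbf c_0^2}{b(b-2\mathbf c_0)},\quad\theta>0.$$
By the Cauchy-Schwarz inequality, the last factor in (3.6) is at most
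$$R+\theta\sqrt J\le\sqrt{(1+\theta^2)(R^2+J)}.$$
Since $R^2+J=(\mathbf c_0/\mathbf c_1)\mathbf M_1^2$, we may take $C=(1+\ell/b)\sqrt{(1+\theta^2)\mathbf c_0/\mathbf c_1}$. □

The companion inequality for the regularized gap function, [4, (3.23)–(3.24)], was derived from the same step [4, (3.22)], but it is true as printed for every $T$. To see this we test the gap function at the solution, as in Taji-Fukushima-Ibaraki [13].

**Proposition 3.6.** *Assume the hypotheses of Section 2 and $\mathbf c_0>0$, now allowing $\mu\ge\eta>0$. For every $T$ and every admissible $s$,*
$$e(s)^2\le\frac{2\mu\mathbf c_1}{\mathbf c_0}\left(\Pi_\mu(s)+\frac{\mathbf c_2}{\mathbf c_0}\int_0^s\Pi_\mu(t)\exp\Big\{\frac{\mathbf c_2}{\mathbf c_0}(s-t)\Big\}dt\right).$$

*Proof.* We have $\Pi_\mu\ge0$ almost everywhere, and we may assume that the integral is finite. Take $v=u$ in (3.4), whose proof does not involve $\mu$. This gives
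$$be^2-\mathbf c_2Ie\le-\Theta_\eta(u^*)\le\Pi_\eta\le\Pi_\mu.$$
With $\kappa=\mathbf c_2/b$ and $Y=\kappa^2I^2$, Young's inequality yields $e^2\le2\Pi_\mu/b+Y$. Consequently, almost everywhere,
$$Y'=2\kappa^2Ie\le\kappa(Y+e^2)\le2\kappa Y+2\kappa\Pi_\mu/b.$$
Integrating from $Y(0)=0$, we obtain
$$e(s)^2\le\frac2b\left(\Pi_\mu(s)+\kappa\int_0^s\Pi_\mu(t)\exp\{2\kappa(s-t)\}\,dt\right).$$
Finally, (3.5) and $2\mu\mathbf c_1\ge1$ give $2\kappa<\mathbf c_2/\mathbf c_0$ and $2/b<2\mu\mathbf c_1/\mathbf c_0$. □

**Remark 3.7.** The right side in Proposition 3.6 need not be essentially bounded, although [4, Theorem 3.10] asserts that it is. Take $E=Z=\mathbb R$, $P=[0,1]$, $A(s,w,u)=u$, $\Psi=0$, $f(s,\xi)=\xi$, $\mathcal H_1=\mathcal H_2=0$ and $(\mathcal H_3z)(s)=s^{-1/4}$. Then $\mathbf c_0>0$ for small $c_{\mathcal H_i}$ and large $\eta$, while $\Pi_\mu(s)\ge s^{-1/4}-1/(2\mu)$ at $z=0$. Lemma 3.1 shows that this cannot happen for the $\mathcal D$-gap function.

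## 4. Conclusions

For strongly monotone Lipschitz data on a bounded set, the $\mathcal D$-gap error bound follows from one comparison on a sublevel set (Lemma 3.2) and Gronwall's inequality. When $\mathbf c_0>0$, this recovers the bound of Chen and Tam for $T\le1$ and gives its corrected form for every $T$, without using convexity, reflexivity or an inner product. The printed bound can fail on long intervals, but it remains valid there up to a factor independent of $T$. We have not determined the smallest such factor, nor the largest $T$ for which the printed bound always holds.
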